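# Relative Value Iteration and Breakdown in Risk-Sensitive Control of Dissipative Hypoelliptic Diffusions with Quadratically Growing Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hmedi, Arapostathis and Pang proved that multiplicative relative value iteration (RVI) converges for nondegenerate diffusions in Euclidean space with a near-monotone cost. Their hypothesis compares the cost with a relative entropy term and involves the unknown solution of the HJB equation.

We study dissipative hypoelliptic diffusions in a Hilbert space, with noise and control acting in the same finitely many directions. The near-monotone cost may grow quadratically, which is fast enough to make the optimal value infinite. Under a cost–entropy inequality on the data alone, we show that the multiplicative HJB equation has a unique solution in an explicit growth class, and that RVI converges to it from every initial condition in that class. For strongly convex control costs and differentiable initial data of moderate growth, the iterates and their feedback controls converge exponentially fast.

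The results apply to the two-dimensional Navier–Stokes equations with finitely many forced modes and an enstrophy cost, at any viscosity, for every risk parameter below an explicit threshold. When the four largest-scale modes are forced equally and dominate, this threshold is the exact breakdown point: above it, every control has infinite cost.

## 1. Introduction

The infinite-horizon risk-sensitive (IHRS) criterion measures the growth rate of an exponential moment of the accumulated cost. Costs that grow as fast as the dissipation of the system are the delicate case. The optimal value is then typically finite only up to a *breakdown point* of the risk parameter [22]. One would like to locate this point and to solve the problem everywhere below it.

For nondegenerate diffusions in Euclidean space, multiplicative value iteration (VI) and relative value iteration (RVI) were introduced in [3] and shown to converge globally under blanket stability. Exponential rates under uniform stability are studied in [2], and related large-time results for HJB equations appear in [15]. In [13], blanket stability is replaced by near-monotonicity and the condition

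$$\min_u c(x,u)-\tfrac12|\sigma^{\mathsf T}\nabla\psi(x)|^2\ \ge\ \theta_1\psi(x)-\theta_2 , \tag{1.1}$$

where $e^\psi$ solves the HJB equation. The theory behind [3, 13] rests on Harnack's inequality and interior elliptic estimates.

These tools are unavailable for a fluid driven by a few noisy actuators. In infinite dimensions, the ergodic HJB equations of [6, 9, 14] have Hamiltonians that are Lipschitz in the gradient, and either nondegenerate noise or a contractive drift. For the degenerately forced Navier–Stokes equations of [11], a multiplicative ergodic theorem is proved in [23], for bounded potentials, without control and without a rate.

We consider dissipative hypoelliptic dynamics (Assumption 2.1), a near-monotone cost of at most quadratic growth (Assumption 2.2), and a structural inequality on the data (Assumption 4.1). Under these hypotheses we prove the following.

- The HJB equation has a unique solution in an explicit growth class, and its eigenvalue is the optimal value. The VI and RVI algorithms converge from every initial condition in this class (Theorems 4.1 and 5.1).
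- If the control cost is strongly convex, there is a continuous optimal feedback. For differentiable initial data of moderate growth, the iterates and their feedback controls converge exponentially fast.
- For the Navier–Stokes equations, the hypotheses hold for every risk parameter below an explicit number $\gamma_c$. If the four largest-scale modes are forced equally and dominate, every control has infinite cost above $\gamma_c$ (Theorem 6.1).

The Hamiltonian need not be convex. Destabilizing controls are allowed, and the uncontrolled system may have infinite cost. We do require the uncontrolled dynamics to be dissipative, so our results do not contain those of [13].

From [13] we take the idea of comparing cost and entropy to obtain a Lyapunov function for the ground state diffusion. We use the comparison in the opposite direction and along the whole iteration. The Lyapunov function is then the difference of a supersolution and the iterate, as in the stationary arguments of [3, 17].

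The main step, Lemma 4.3, is a *linear* gradient inequality for a small power of the iterate, with constants that do not depend on the size of the iterate. This is what allows quadratically growing costs. Its proof freezes a Girsanov density over a short interval, a device inspired by [7, 8]. The use of growth bounds with irreducibility follows the linear theory in [16, 23], and the contraction argument follows [12].

**1.1. Organization of the paper.** Section 2 describes the model, and Section 3 treats the finite-horizon equation with bounded data. Sections 4 and 5 concern VI and RVI. Section 6 is devoted to the Navier–Stokes equations, and Section 7 lists open questions.

**1.2. Notation.** Let $\mathbb H$ be a separable Hilbert space with norm $|\cdot|$ and closed balls $\mathcal B_r(z)$, and put $\mathcal B_r=\mathcal B_r(0)$. For $f>0$, let $\|g\|_f=\sup_x|g(x)|/f(x)$.

A function $f\in C^1(\mathbb H)$ is *tempered* if $|\nabla f(x)|\le C_\eta e^{\eta|x|^2}$ for every $\eta>0$. It is *regular* if it is tempered and bounded.

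We write $\mathscr E(\beta)$ for the stochastic exponential of $\int\beta\cdot dW$, $\mathbb Q[\xi]$ for expectation under $\mathbb Q$, $\mathrm{Ent}$ for relative entropy, and $\rho'$ for the conjugate exponent of $\rho$. The constant $C$ may change from line to line.

## 2. Model and Assumptions

Let $W$ be a $d$-dimensional Wiener process with its augmented filtration $(\mathfrak F_t)$, and let $\sigma\colon\mathbb R^d\to\mathbb H$ be linear. The uncontrolled process $X=X^x$ solves

$$dX_t=F(X_t)\,dt+\sigma\,dW_t,\qquad X_0=x, \tag{2.1}$$

where $F$ may be only densely defined. Its semigroup is $P_t$ and its formal generator is $\mathcal L$.

**Assumption 2.1.** There are a continuous quadratic form $V$, with $V(x)\ge C^{-1}|x|^2$, and a Borel function $\mathcal D\colon\mathbb H\to[0,\infty]$, with $\mathcal D\ge V$, such that the following hold.

(i) *Flow.* Equation (2.1) generates a continuous stochastic flow which is $C^1$ in $x$. Almost surely, $\int_0^t\mathcal D(X_r)\,dr$ and $\int_s^t|F(X_r)|\,dr$ are finite for $0<s<t$.

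(ii) *Dissipativity.* We have $dV(X_t)=\mathcal LV(X_t)\,dt+\sigma^*\nabla V(X_t)\cdot dW_t$, where $|\mathcal LV|\le C(1+\mathcal D)$ and $\mathcal LV\le C-\theta_0\mathcal D$ for some $\theta_0>0$.

(iii) *Jacobian bound.* For every $\eta>0$, the derivative $J_t=\partial_xX_t^x$ satisfies $\|J_t\|\le C_\eta\exp\big(C_\eta t+\eta\int_0^t\mathcal D(X_s)\,ds\big)$.

(iv) *Compactness and irreducibility.* For each $R$, the laws of $X_1^x$, $x\in\mathcal B_R$, are tight. Each of them has full support.

(v) *Smoothing.* For all $t,R,\eta>0$ there is $C$ such that
$$\sup_{\mathcal B_R}|\nabla P_tf|\le C\|f\|_\infty+\eta\|\nabla f\|_\infty\qquad\forall f\in C_b^1(\mathbb H).$$

Condition (v) is our form of hypoellipticity. In finite dimensions, with $F$ smooth, it follows from the parabolic Hörmander condition.

By (ii), (iii) and Itô's formula, for all $k,t$ and all small $\eta>0$,

$$\sup_{s\ge0}\mathbb EV(X_s)\le V(x)+C,\qquad \sup_{s\le t}\mathbb E\big[e^{\eta V(X_s)}+\|J_s\|^k\big]\le C_{k,t,\eta}\,e^{\eta V(x)}. \tag{2.2}$$

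Moreover, for every compact $\mathcal K$ and all $r,R>0$,

$$\inf\big\{\mathbb P(X_s^x\in\mathcal B_r(z)):\ s\ge2,\ x\in\mathcal B_R,\ z\in\mathcal K\big\}>0. \tag{2.3}$$

Indeed, by (2.2) and (iv), $X_{s-1}$ lies in a fixed compact set with probability at least $1/2$. The function $(x',z)\mapsto\mathbb P(|X_1^{x'}-z|<r)$ is positive and lower semicontinuous, and (2.3) follows.

**Assumption 2.2.** The action space $\mathbb U\subset\mathbb R^d$ is closed and nonempty, and $c(x,u)=q(x)+\ell(u)$. The function $\ell\ge0$ is continuous, and $\ell(u)\ge r_0|u|^2-C$ for some $r_0>0$. The function $q\ge1$ is $C^1$, with $|\nabla q(x)|\le C(1+|x|)$. It is *near-monotone*, meaning that $q(x)\to\infty$ as $|x|\to\infty$.

We speak of the *strongly convex case* when $\mathbb U$ is convex and $\ell(u)-r|u|^2$ is convex for some $r>0$.

We use the weak formulation of the control problem. A progressively measurable $\mathbb U$-valued process $U$ is *admissible* if it is locally square integrable in time and $\mathscr E(U)$ is a martingale. Under $d\mathbb P^U=\mathscr E(U)_t\,d\mathbb P$, the process $X$ solves
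$$dX_s=\big(F(X_s)+\sigma U_s\big)ds+\sigma\,dW_s^U$$
on $[0,t]$, with $W^U$ a Wiener process. Define

$$\mathcal S_t\Phi(x)=\inf_U\mathbb E^U\Big[e^{\int_0^tc(X_s,U_s)ds}\,\Phi(X_t)\Big],\qquad \Lambda_*^x=\inf_U\limsup_{t\to\infty}\frac1t\log\mathbb E^U\Big[e^{\int_0^tc(X_s,U_s)ds}\Big].$$

With $\mathcal L^u=\mathcal L+u\cdot\sigma^*\nabla$, the multiplicative HJB equation is

$$\min_{u\in\mathbb U}\big[\mathcal L^u\Psi+c(\cdot,u)\Psi\big]=\lambda\Psi. \tag{2.4}$$

We call $(\Psi,\lambda)$ a *solution* if $\mathcal S_t\Psi=e^{\lambda t}\Psi$ for all $t\ge0$.

The logarithmic transformation leads to the Hamiltonian

$$H(p)=\tfrac12|p|^2+h(p),\qquad h(p)=\min_{u\in\mathbb U}\,[u\cdot p+\ell(u)].$$

Let $\mathbb U(p)$ be the set of minimizers and $\hat u(p)$ a Borel selector. Every $u\in\mathbb U(p)$ satisfies $|u|\le C(1+|p|)$. The function $h$ is concave, and its superdifferential $\partial h(p)$ is the convex hull of $\mathbb U(p)$. In the strongly convex case, $\hat u$ and $\nabla H$ are Lipschitz.

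## 3. A brief review of the finite-horizon equation with bounded data

In this section, $\hat H$ is any function on $\mathbb R^d$ whose gradient has a finite Lipschitz constant $L_{\hat H}$. We use the following facts from [4, 18, 19].

For bounded $\mathfrak F_t$-measurable $\xi$, the equation
$$Y_s=\xi+\int_s^t\hat H(Z_r)\,dr-\int_s^tZ_r\cdot dW_r$$
has a unique solution with $Y$ bounded. This solution is monotone in $\xi$ and $\hat H$. The BMO norm of $\int Z\cdot dW$ is bounded in terms of $\|\xi\|_\infty$, $t$ and $\hat H$. The stochastic exponential of a BMO martingale is a martingale bounded in some $L^\rho$, $\rho>1$, where $\rho$ and the bound depend only on the BMO norm.

Put $\Gamma=\mathscr E(\nabla\hat H(Z))$ and $d\mathbb Q=\Gamma_t\,d\mathbb P$. We call $\mathbb Q$ the *twisted measure* of $\xi$. It is the finite-horizon counterpart of the law of the ground state diffusion.

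**Lemma 3.1.** *Let $\xi^0,\xi^1$ be bounded and $\Delta=\xi^1-\xi^0$. Let $Y^\tau,\Gamma^\tau,\mathbb Q^\tau$ correspond to $\xi^0+\tau\Delta$. Then*

$$Y_0^1-Y_0^0=\int_0^1\mathbb Q^\tau[\Delta]\,d\tau,\qquad \Big\|\sqrt{\Gamma_t^1}-\sqrt{\Gamma_t^0}\Big\|_{L^2}\le2L_{\hat H}\sup_{\tau\in[0,1]}\mathbb Q^\tau[\Delta^2]^{1/2}.$$

*Proof.* Let $\beta=\int_0^1\nabla\hat H(Z^0+\tau(Z^1-Z^0))\,d\tau$, and let $\bar{\mathbb Q}$ have density $\bar\Gamma=\mathscr E(\beta)_t$. Under $\bar{\mathbb Q}$, the process $Y^1-Y^0$ is a bounded martingale with integrand $Z^1-Z^0$. Hence $\bar{\mathbb Q}\int_0^t|Z^1-Z^0|^2ds\le\bar{\mathbb Q}[\Delta^2]$. For $i=0,1$, we obtain

$$Y_0^1-Y_0^0=\bar{\mathbb Q}[\Delta],\qquad \Big\|\sqrt{\bar\Gamma}-\sqrt{\Gamma_t^i}\Big\|_{L^2}^2\le\mathrm{Ent}(\bar{\mathbb Q}\,|\,\mathbb Q^i)\le L_{\hat H}^2\,\bar{\mathbb Q}[\Delta^2]. \tag{3.1}$$

In particular, $\tau\mapsto\mathbb Q^\tau$ is Lipschitz in total variation. Apply (3.1) to the parameters $j/k$ and $(j+1)/k$. The intermediate measure is within $O(1/k)$ of $\mathbb Q^{j/k}$. Summing over $j$ and letting $k\to\infty$ gives both claims. □

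For regular $\hat q$ and $\varphi$, let $\mathcal T_t\varphi(x)$ be the value $Y_0$ corresponding to
$$\xi^x=\int_0^t\hat q(X_s^x)\,ds+\varphi(X_t^x).$$

**Lemma 3.2.** *The operators $\mathcal T_t$ form a semigroup on the regular functions, and $\varphi_t(x)=\mathcal T_t\varphi(x)$ is jointly continuous. The process $y_s=\varphi_{t-s}(X_s)$ satisfies*

$$dy_s=-\big(\hat q(X_s)+\hat H(Z_s)\big)ds+Z_s\cdot dW_s . \tag{3.2}$$

*For every $s\in[0,t]$,*

$$\nabla\varphi_t(x)=\mathbb E\Big[\Gamma_s\Big(J_s^*\nabla\varphi_{t-s}(X_s)+\int_0^sJ_r^*\nabla\hat q(X_r)\,dr\Big)\Big]. \tag{3.3}$$

*Proof.* The variables $\xi^x$ are uniformly bounded. By (2.2), $x\mapsto\xi^x$ is $C^1$ into every $L^k$, and $\|\nabla_x\xi^x\|_{L^k}\le C_{k,\eta}e^{\eta|x|^2}$ for all $\eta>0$.

Apply (3.1) to $\xi^x$ and $\xi^{x'}$. All densities involved are bounded in one space $L^\rho$. As $x'\to x$, they converge to the twisted density of $\xi^x$ in $L^1$, hence in $L^{\rho_1}$ for $\rho_1<\rho$. It follows that $\varphi_t$ is regular and that (3.3) holds for $s=t$.

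Continuity in time follows in the same way, after extending the solution with $Z=0$ to a common horizon. Uniqueness and the flow property give $Y_s=\int_0^s\hat q(X_r)\,dr+\varphi_{t-s}(X_s)$. This yields (3.2) and the semigroup property. Applying the gradient formula on $[0,s]$ gives (3.3). □

## 4. The multiplicative VI algorithm and its global convergence

The VI algorithm is $\overline\Phi(t,\cdot)=e^{-\lambda_*t}\mathcal S_t\Phi_0$, where $\lambda_*$ is the eigenvalue constructed below. As in [3], this is the control-theoretic solution of
$$\partial_t\overline\Phi=\min_u\big[\mathcal L^u\overline\Phi+c(\cdot,u)\overline\Phi\big]-\lambda_*\overline\Phi .$$
We take initial conditions in the class

$$\mathscr C=\big\{\Phi\in C(\mathbb H):\ \inf\Phi>0,\ \ \|\Phi\|_{e^{\kappa V}}<\infty\ \text{for some }\kappa<1\big\}.$$

**Assumption 4.1.** There are $\theta_1,\theta_2>0$ such that, whenever $\mathcal D(x)<\infty$, $p\in\mathbb R^d$ and $u\in\mathbb U(p)$,

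$$\mathcal LV(x)+(u+p)\cdot\sigma^*\nabla V(x)+c(x,u)-\tfrac12|p|^2\ \le\ \theta_2-\theta_1\big(\mathcal D(x)+|p|^2\big). \tag{4.1}$$

The term $c-\frac12|p|^2$ is the one in (1.1), with a free variable in place of the unknown gradient. The left side of (4.1) equals
$$e^{-V}\mathcal L^ue^V+c-\tfrac12|p-\sigma^*\nabla V|^2 .$$
So (4.1) follows from the blanket condition that $e^{-V}\mathcal L^ue^V+c\le C-C^{-1}\mathcal D$ for all $u$. Taking $p=\sigma^*\nabla V$ shows that (4.1) implies this inequality for one feedback control.

**Example 4.1.** In the model of [13], one stabilizing feedback is not enough, even together with (1.1). Take $\mathbb H=\mathbb R$, $\sigma=1$, and two actions whose drift and cost are $(-3x,4x^2)$ and $(-7x,24x^2)$. The first action is the example in [13]. The solution is $\Psi_*=e^{x^2}$ with $\lambda_*=1$, and (1.1) holds.

The RVI equation (5.1) has the solutions $a(t)e^{k(t)x^2/2}$, where
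$$\dot k=\min\{(k-2)(k-4),\,(k-6)(k-8)\},\qquad\dot a=a\,(k/2-a).$$
If $4<k(0)<8$ and $a(0)>0$, they converge to $3e^{3x^2}$. This limit has the wrong eigenvalue, although its ground state drift $-x$ is stable. Yet $V=7x^2/2$ satisfies the Lyapunov inequality above under the second action. There is no conflict with [13], whose theorems require $\Phi_0\le C\Psi_*$.

For the rest of this section, Assumptions 2.1, 2.2 and 4.1 are in force.

### 4.1. Regularization

With $\beta=p+u$, inequality (4.1) reads
$$\mathcal LV+q+H(p)+\beta\cdot(\sigma^*\nabla V-p)\le\theta_2-\theta_1(\mathcal D+|p|^2).$$
It is affine in $\beta$, so it holds for all $\beta\in p+\partial h(p)$. Fixing $x$ gives $\frac{d}{dr}\big(H(re)/r\big)\ge\theta_1/2-Cr^{-2}$ for unit vectors $e$ and almost all $r>0$. Hence $H(p)\ge\theta_1|p|^2/4-C$.

Put $q_n=n\tanh(q/n)$. In the strongly convex case, put $H_n=H$. Otherwise, let
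$$h_n(p)=\max_{p'}\Big[h(p')-\tfrac{4^n}2|p-p'|^2\Big].$$
Then $\nabla h_n$ is Lipschitz, and $\nabla h_n(p)=4^n(p'-p)\in\partial h(p')$ at the maximizer $p'$. For large $n$ this gives
$$|p'-p|\le C4^{-n}(1+|p|),\qquad 0\le h_n-h\le C_04^{-n}(1+|p|^2).$$
Set $H_n=\frac12|p|^2+h_n-2C_04^{-n}(1+|p|^2)$. Then $H_n\uparrow H$ and $q_n\uparrow q$.

Use (4.1) at $p'$. Passing to $H_n$ at $p$ changes its left side by at most $C4^{-n}(1+\mathcal D+|p|^2)$. Replacing $V$ by $\kappa V$ changes it by at most $C|\kappa-1|(1+\mathcal D+|p|^2)$. So there are $\epsilon_0\in(0,1)$ and $\theta,\alpha>0$ with the following properties. For $|\kappa-1|\le\epsilon_0$, Assumption 4.1 holds with $\kappa V$, and for all large $n$,

$$\kappa\mathcal LV+q_n+H_n(p)+\nabla H_n(p)\cdot(\kappa\sigma^*\nabla V-p)\le C-4\theta(\mathcal D+|p|^2), \tag{4.2}$$

$$\tfrac\alpha2|p|^2\le H_n(p)\le C(1+|p|^2),\qquad|\nabla H_n(p)|\le C(1+|p|). \tag{4.3}$$

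To obtain the lower bound in (4.3) we have added a constant to $\ell$. This only multiplies $\mathcal S_t$ by an exponential in $t$.

From now on, $\mathcal T_t=\mathcal T_t^n$ is the semigroup of Section 3 for $(H_n,q_n)$, with $n$ large. **All constants are independent of $n$.** For $\delta>0$ we write

$$\mathcal V=e^{\delta V},\qquad N_s=1+\mathcal D(X_s)+|Z_s|^2,\qquad A_s=\int_0^s\big(\mathcal D(X_r)+|Z_r|^2\big)dr .$$

### 4.2. Estimates uniform in the horizon

**Lemma 4.1.** *There are $\delta_0,\epsilon_1>0$ and $L\ge1$ with the following properties. Let $\varphi$ be regular, and let $y,Z,\Gamma,\mathbb Q$ correspond to $\mathcal T_t\varphi(x)$.*

*(a) For each $\delta\le\delta_0$ there are $\rho>1$ and $C$, independent of $\varphi$, $t$ and $x$, such that $D_s=\Gamma_se^{\delta(y_0-y_s)}$ satisfies*

$$\big\|D_s\mathcal V(X_s)e^{\delta\theta A_s}\big\|_{L^\rho}+\mathbb E\int_0^sD_r\mathcal V(X_r)e^{\delta\theta A_r}N_r\,dr\le C\mathcal V(x),\qquad s\le1\wedge t. \tag{4.4}$$

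*(b) Suppose $0\le\varphi\le V+K$ and $t\le t_0$, and let constants depend on $K$ and $t_0$. Then $0\le\mathcal T_t\varphi\le V+C$. For $\epsilon\le\epsilon_1$ and stopping times $\tau\le t$,*

$$\mathbb Q\big[e^{\epsilon(V(X_t)+A_t-A_\tau)}\,\big|\,\mathfrak F_\tau\big]\le Ce^{L\epsilon V(X_\tau)}. \tag{4.5}$$

*For some $\rho>1$ and all $x\in\mathcal B_R$,*

$$\sup_{s\le t}\big\|\Gamma_se^{\epsilon_1(V(X_s)+A_s)}\big\|_{L^\rho}+\mathbb E\int_0^t\Gamma_sN_s\,ds\le C_R. \tag{4.6}$$

*Proof.* Put $g=\kappa\sigma^*\nabla V(X)-Z$ and $\beta=\nabla H_n(Z)$, and define
$$\Xi_s=\Gamma_s\exp\big(\delta[\kappa V(X_s)-y_s+\theta A_s-C's]\big).$$
By (3.2) and Itô's formula,

$$\frac{d\Xi}{\Xi}=(\beta+\delta g)\cdot dW+\delta\Big[\kappa\mathcal LV+q_n+H_n(Z)+\beta\cdot g+\tfrac\delta2|g|^2+\theta(\mathcal D+|Z|^2)-C'\Big]ds .$$

By (4.2), the drift is at most $-2\delta\theta N_s$ if $C'$ is large and $\delta\le\delta_0$, with $\delta_0$ small. Also $|\beta+\delta g|^2\le CN_s$. Therefore $\Xi$ and $\Xi^\rho$ are supermartingales when $\rho-1$ is a small multiple of $\delta$, and
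$$2\delta\theta\,\mathbb E\int_0^t\Xi_sN_s\,ds\le\Xi_0 .$$

Taking $\kappa=1$ proves (a). Since $\mathbb E\Gamma_s=1$, we also have, with $\varphi_t=\mathcal T_t\varphi$,

$$e^{\delta\varphi_t(x)}=\mathbb E\big[D_se^{\delta\varphi_{t-s}(X_s)}\big]\le C\,\|e^{\delta\varphi_{t-s}}\|_{\mathcal V}\,\mathcal V(x),\qquad s\le1\wedge t. \tag{4.7}$$

Iterating gives the upper bound on $\mathcal T_t\varphi$ in (b). The lower bound holds because $q_n,H_n\ge0$.

Now take $\kappa=1+\epsilon_0$. Then $\epsilon_0V(X_s)-C\le\kappa V(X_s)-y_s\le2V(X_s)$, and $\Xi/\Gamma$ is a $\mathbb Q$-supermartingale. This gives (4.5) and (4.6), with $\epsilon_1=(\epsilon_0\wedge\theta)\delta_0$ and $L=2/(\epsilon_0\wedge\theta)$. □

The next lemma transfers Assumption 2.1(v) to weighted expectations. The weight need not be differentiable in any sense.

**Lemma 4.2.** *Given $R,K,\eta,\delta>0$ and $\rho>1$, there is $C$ with the following property. Let $x\in\mathcal B_R$, and let $D>0$ satisfy $dD=D(a\,ds+b\cdot dW)$, with*

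$$\sup_{s\le1}\|D_s\mathcal V(X_s)\|_{L^\rho}+\mathbb E\int_0^1D_s(|a_s|+|b_s|^2)\,ds\le K .$$

*Then there is a deterministic $s\in(0,1]$ such that*

$$\big|\mathbb E[D_sJ_s^*\nabla f(X_s)]\big|\le C\|f\|_{\mathcal V}+\eta\|\nabla f\|_{\mathcal V}$$

*for every $f\in C^1(\mathbb H)$ for which the right side is finite.*

*Proof.* Let $0\le\chi\le1$ be a smooth cutoff with bounded support, equal to one on a large ball, with $|\nabla\chi|\le1$. By Hölder's inequality and (2.2), the ball can be chosen so that $(1-\chi)f$ contributes at most $\frac\eta2(\|f\|_{\mathcal V}+\|\nabla f\|_{\mathcal V})$ for every $s\le1$. It therefore suffices, given $\eta'>0$, to find $s$ such that

$$\big|\mathbb E[D_sJ_s^*\nabla g(X_s)]\big|\le C\|g\|_\infty+2\eta'\|\nabla g\|_\infty\qquad\forall g\in C_b^1(\mathbb H).$$

The drift of $\log(1+D)$ has expected total variation at most $K$. Its martingale part has expected quadratic variation at most $K$. Divide $[0,1]$ into $k$ equal intervals. On one of them, say $[s',s]$,

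$$\mathbb E\big|\log(1+D_s)-\log(1+D_{s'})\big|\le K/k+\sqrt{K/k}.$$

Since $D$ is bounded in $L^\rho$, it follows that $D_s-D_{s'}\to0$ in $L^{\rho_1}$ as $k\to\infty$, for $\rho_1<\rho$, uniformly in $D$ and $x$. By (2.2) we can thus fix $k$ and $R'$ such that $\tilde D=D_{s'}\mathbb 1_{\{|X_{s'}|\le R'\}}$ satisfies
$$\mathbb E\big[|D_s-\tilde D|\,\|J_s\|\big]\le\eta' .$$
By the Markov property,
$$\mathbb E\big[\tilde DJ_s^*\nabla g(X_s)\big]=\mathbb E\big[\tilde DJ_{s'}^*\nabla P_{1/k}\,g(X_{s'})\big].$$
The quantity $\mathbb E[\tilde D\|J_{s'}\|]$ is bounded, so Assumption 2.1(v) completes the proof. □

Let $\mathcal G_K$ be the convex set of regular $\varphi$ such that $m\le\varphi\le m+V+K$ for some constant $m$.

**Lemma 4.3.** *Let $\delta\le\delta_0$. Suppose $\varphi\ge0$ is regular and $\|e^{\delta\varphi}\|_{\mathcal V}+\|\nabla e^{\delta\varphi}\|_{\mathcal V}\le K_0$. There is $K=K(\delta,K_0)$ such that, for $n\ge n_0(\delta)$,*

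$$\mathcal T_t\varphi\in\mathcal G_K\quad\text{and}\quad\|\nabla\mathcal T_t\varphi\|_{\mathcal V}\le K\qquad\forall t\ge0 .$$

*Proof.* Put $\varphi_t=\mathcal T_t\varphi$ and $\Theta_t=e^{\delta\varphi_t}\ge1$. Define

$$M_t=e^{\delta m_t}=\sup_{s\le t}\|\Theta_s\|_{\mathcal V},\qquad M_t'=\sup_{s\le t}\|\nabla\Theta_s\|_{\mathcal V}.$$

Then $\varphi_t\le m_t+V$. By (4.7), $m_{t+s}\le m_t+C_1(1+s)$, where $C_1$ depends only on $\delta$.

*Step 1: $M_t'\le CM_t$.* Multiply (3.3) by $\delta\Theta_t(x)$ and use the identity $\Theta_t(x)\Gamma_s=D_s\Theta_{t-s}(X_s)$. For $s\le1\wedge t$ this gives

$$\nabla\Theta_t(x)=\mathbb E\big[D_sJ_s^*\nabla\Theta_{t-s}(X_s)\big]+\delta\int_0^s\mathbb E\big[D_r\Theta_{t-r}(X_r)J_r^*\nabla q_n(X_r)\big]dr. \tag{4.8}$$

By (4.4) and Assumption 2.1(iii), the first term is at most $C\|\nabla\Theta_{t-s}\|_{\mathcal V}\mathcal V(x)$ and the second is at most $CM_t\mathcal V(x)$. In particular $M_t'<\infty$, and $M_1+M_1'\le C$.

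We claim that $\int_0^1\mathcal D(X_s)\,ds\to\infty$ in probability as $|x|\to\infty$. If this integral is at most $l$, then $V(X_s)\le l$ for some $s\le1$. Hence $V(x)$ is at most $C(1+l)$ plus the maximal modulus of a martingale with quadratic variation at most $Cl$. This proves the claim.

By Hölder's inequality and (4.4), there is therefore $R$ such that, for $t\ge1$ and $|x|>R$,

$$\mathbb E\big[D_1\mathcal V(X_1)(1+\|J_1\|)\big]\le C\mathcal V(x)\,\Big\|e^{-\frac{\delta\theta}2\int_0^1\mathcal D(X_s)ds}\Big\|_{L^{\rho'}}\le\tfrac12\mathcal V(x). \tag{4.9}$$

For such $x$, use (4.8) with $s=1$.

For $x\in\mathcal B_R$, the coefficients of $D$ satisfy $|a|+|b|^2\le CN$. By (4.4), Lemma 4.2 applies. We take $\eta=1/2$ there and use (4.8) at the time $s$ that it provides.

The two cases give $\|\nabla\Theta_t\|_{\mathcal V}\le CM_t+\frac12M_t'$ for $t\ge1$. Since $M_t\ge1$, we conclude that $M_t'\le CM_t$.

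*Step 2: a lower bound on balls.* By tightness and (4.4), there is a compact $\mathcal K$ such that $\mathbb E[D_1\mathcal V(X_1)\mathbb 1_{\{X_1\notin\mathcal K\}}]\le1/2$ for $x\in\mathcal B_R$. Together with (4.7) and (4.9), this gives

$$\|\Theta_t\|_{\mathcal V}\le\tfrac12M_t+C\max_{\mathcal K}\Theta_{t-1},\qquad t\ge1 .$$

Since $M_1\le C$ and $\Theta\ge1$, we get $M_t\le C\sup_{s\le t-1}\max_{\mathcal K}\Theta_s$. Also $M_t\le CM_{t-1}$. So for $t\ge2$ there are $s\le t-2$ and $z\in\mathcal K$ with $\Theta_s(z)\ge M_t/C$. By Step 1, $\varphi_s\ge m_t-C$ on a ball $\mathcal B_r(z)$ of fixed radius.

By (3.2) and (4.3), $e^{\alpha y}$ is a supermartingale. Thus $e^{\alpha\varphi_t}\ge P_{t-s}e^{\alpha\varphi_s}$, and (2.3) yields

$$\varphi_t\ge m_t-C_{R'}\quad\text{on }\mathcal B_{R'},\ \text{for every }R'. \tag{4.10}$$

For $t\le2$, the same bound holds because $\varphi_t\ge0$ and $m_t\le C$.

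*Step 3: a global lower bound.* By near-monotonicity, there is $R'$ such that $q_n\ge C_1$ outside $\mathcal B_{R'}$ for all large $n$. Let $\tau$ be the minimum of $t$ and the hitting time of $\mathcal B_{R'}$. Use (4.10) when $\tau<t$, and $\varphi\ge0\ge m_0-C$ when $\tau=t$. Then (3.2) gives

$$\varphi_t(x)\ge\mathbb E\Big[\int_0^\tau q_n(X_s)\,ds+\varphi_{t-\tau}(X_\tau)\Big]\ge\mathbb E[C_1\tau+m_{t-\tau}]-C\ge m_t-C .$$

Finally, $|\nabla\varphi_t|=|\nabla\Theta_t|/(\delta\Theta_t)\le C\mathcal V$. □

### 4.3. Contraction

Fix $T=1+8L^2$ and $\delta\le\epsilon_1/4$.

**Lemma 4.4.** *Let $\varphi\in\mathcal G_K$ and $t\in[T-1,T]$. The twisted measure of $\mathcal T_t\varphi(x)$ satisfies*

$$\mathbb Q\big[\mathcal V(X_t)^2e^{2\delta A_t/T}\big]\le C\mathcal V(x)^{1/2}. \tag{4.11}$$

*Moreover, $\mathbb Q(X_t\in\mathcal B_r)\ge\varepsilon(K,R,r)>0$ for $x\in\mathcal B_R$.*

*Proof.* Adding a constant to $\varphi$ does not change $\mathbb Q$, so assume $0\le\varphi\le V+K$. Let $\tau$ be the first time at which $V(X_s)\le LV(x)/t$.

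On $\{\tau\le t\}$, apply (4.5) at time $\tau$. On $\{\tau>t\}$ we have $A_t\ge LV(x)$, and we apply (4.5) at time zero. The result is

$$\mathbb Q\big[e^{\epsilon V(X_t)}\big]\le Ce^{L^2\epsilon V(x)/t}+C,\qquad\epsilon\le\epsilon_1 .$$

Also $\mathbb Q[e^{4\delta A_t/T}]\le Ce^{4L\delta V(x)/T}$ by (4.5). The Cauchy–Schwarz inequality, with $\epsilon=4\delta$, gives (4.11).

By (3.2) and (4.3), $\frac\alpha2\mathbb E\int_0^t|Z_s|^2ds\le y_0\le V(x)+C$. Hence $\mathrm{Ent}(\mathbb P\,|\,\mathbb Q)\le C_R$. The second claim follows from (2.3) and the inequality $\mathbb P(B)\log(1/\mathbb Q(B))\le\mathrm{Ent}(\mathbb P\,|\,\mathbb Q)+\log2$. □

Consider two orbits $\varphi_t^i=\mathcal T_t\varphi^i$, $i=0,1$, that stay in $\mathcal G_K$, and let $w_t=\varphi_t^1-\varphi_t^0$. By Lemmas 3.1 and 4.4, for $s\in[T-1,T]$ there are probability measures $\pi_x$, depending on $t$ and $s$, such that

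$$w_{t+s}(x)=\pi_x(w_t),\qquad\pi_x(\mathcal V)\le C\mathcal V(x)^{1/2}\le\tfrac14\mathcal V(x)+C_2, \tag{4.12}$$

with $C_2\ge1$. They also satisfy $\pi_x(\mathcal B_r)\ge\varepsilon(K,R,r)$ for $x\in\mathcal B_R$.

Every $s\ge T^2$ is a sum of numbers in $[T-1,T]$. Iterating (4.12) therefore gives

$$\|w_{t+s}-a\|_{\mathcal V}\le C\|w_t-a\|_{\mathcal V},\qquad a\in\mathbb R,\quad s\in[T-1,T]\cup[T^2,\infty). \tag{4.13}$$

**Lemma 4.5.** *Suppose in addition that $\|\nabla\varphi_t^i\|_{\mathcal V}\le K$ for all $t$. Then there is a constant $w_\infty$ such that $\|w_t-w_\infty\|_{\mathcal V}\le\varpi(t)$. The function $\varpi$ is bounded, tends to zero, and depends only on $K$ and $\delta$.*

*In the strongly convex case one may take $\varpi(t)=Ce^{-\vartheta t}$ with $\vartheta>0$, and then also $\|\nabla w_t\|_{\mathcal V}\le\varpi(t)$.*

*Proof. Step 1: oscillation.* Fix $r\le1$. Choose $\varepsilon\le1/2$ such that $\pi_x(\mathcal B_r)\ge\varepsilon$ whenever $\mathcal V(x)\le8C_2$. Put $b=4C_2/\varepsilon$ and

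$$\omega_t=\sup_{x,x'}\frac{b\,|w_t(x)-w_t(x')|}{b+\mathcal V(x)+\mathcal V(x')} .$$

Then $\|w_t-w_t(0)\|_{\mathcal V}\le3\omega_t$ and $\omega_t\le Cb$. Write $\Sigma=\mathcal V(x)+\mathcal V(x')$.

If $\Sigma\ge8C_2$, the product coupling of $\pi_x$ and $\pi_{x'}$ gives
$$b\,|w_{t+T}(x)-w_{t+T}(x')|\le\omega_t\,(b+\Sigma/2)\le(1-\varepsilon/2)\,\omega_t\,(b+\Sigma).$$

If $\Sigma<8C_2$, first couple a mass $\varepsilon$ of each measure inside $\mathcal B_r$. With $C_3=2\sup_{\mathcal B_1}\mathcal V$, we get
$$b\,|w_{t+T}(x)-w_{t+T}(x')|\le\omega_t\big((1-\varepsilon)b+\Sigma/4+2C_2\big)+b\,\varepsilon C_3r\|\nabla w_t\|_{\mathcal V}.$$

Since $2C_2=\varepsilon b/2$, the two cases yield

$$\omega_{t+T}\le(1-\varepsilon/2)\,\omega_t+\varepsilon C_3r\|\nabla w_t\|_{\mathcal V}. \tag{4.14}$$

Hence $\omega_t\le Cb(1-\varepsilon/2)^{\lfloor t/T\rfloor}+4C_3Kr$. As $r$ is arbitrary, $\|w_t-w_t(0)\|_{\mathcal V}\to0$ at a uniform rate. By (4.13), $w_t(0)$ converges to some $w_\infty$, and $|w_\infty-w_t(0)|\le C\|w_t-w_t(0)\|_{\mathcal V}$. This proves the first assertion.

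*Step 2: gradients in the strongly convex case.* Let $s\in[T-1,T]$, and let $\Gamma^i,\mathbb Q^i$ correspond to $\mathcal T_s\varphi_t^i(x)$. By (3.3), for $s'\le s$,

$$\nabla w_{t+s}(x)=\mathbb E\big[\Gamma_{s'}^1J_{s'}^*\nabla w_{t+s-s'}(X_{s'})\big]+\mathbb E\big[(\Gamma_s^1-\Gamma_s^0)G_{s'}\big], \tag{4.15}$$

where
$$G_{s'}=J_{s'}^*\nabla\varphi_{t+s-s'}^0(X_{s'})+\int_0^{s'}J_v^*\nabla q_n(X_v)\,dv,\qquad|G_{s'}|\le C\mathcal V(X_{s'})\,e^{\frac\delta T\int_0^{s'}\mathcal D(X_v)dv}.$$

Here $H_n=H$, so the constant in Lemma 3.1 does not depend on $n$. Apply that lemma with $\Delta=w_t(X_s)-w_t(0)$, and use (4.11) and the Cauchy–Schwarz inequality. The last term of (4.15) is then at most
$$C\omega_t\,\mathcal V(x)^{1/4}\max_i\mathbb Q^i\big[|G_{s'}|^2\big]^{1/2}.$$
Taking $s'=s$ and using (4.11) again, we find

$$|\nabla w_{t+s}(x)|\le C\big(\omega_t+\|\nabla w_t\|_{\mathcal V}\big)\mathcal V(x)^{1/2}. \tag{4.16}$$

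Choose $R$ so that $C\mathcal V^{1/2}\le\mathcal V/2$ outside $\mathcal B_R$.

For $x\in\mathcal B_R$, take $s=T$. By (4.6), the last term of (4.15) is at most $C\omega_t$, and Lemma 4.2 applies to $D=\Gamma^1$. Use the time $s'\le1$ that it provides, with $f=w_{t+T-s'}-w_t(0)$. We have $\|f\|_{\mathcal V}\le C\omega_t$ by (4.13), and $\|\nabla f\|_{\mathcal V}\le C(\omega_t+\|\nabla w_t\|_{\mathcal V})$ by (4.16). Choosing $\eta$ small and combining the two regions gives

$$\|\nabla w_{t+T}\|_{\mathcal V}\le C_4\,\omega_t+\tfrac12\|\nabla w_t\|_{\mathcal V}. \tag{4.17}$$

The constant $C_4\ge1$ does not depend on $r$, because $\omega_t$ entered only through $\|w_t-w_t(0)\|_{\mathcal V}$. Take $r=1/(16C_3C_4)$. By (4.14) and (4.17), the quantity
$$\omega_t+\frac{\varepsilon}{4C_4}\|\nabla w_t\|_{\mathcal V}$$
contracts by the factor $1-\varepsilon/4$ in time $T$. □

### 4.4. Removing the regularization

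Write $\mathcal T_t^\infty\varphi=\log\mathcal S_te^\varphi$. Every continuous function that is bounded below is an increasing limit of regular functions. For instance, after a shift by a constant, one can use smoothed maxima of countably many bump functions lying below it.

**Lemma 4.6.** *Let $\varphi$ be continuous, with $-K\le\varphi\le V+K$, and let $\varphi^n\uparrow\varphi$ be regular. Then $\mathcal T_t^n\varphi^n\uparrow\mathcal T_t^\infty\varphi$. The process $y_s=\mathcal T_{t-s}^\infty\varphi(X_s)$ satisfies (3.2) with $(q,H)$ and some $Z$. The control $\hat u(Z)$ is admissible and attains $\mathcal S_te^\varphi(x)$.*

*Proof.* The processes $y_s^n=\mathcal T_{t-s}^n\varphi^n(X_s)$ increase with $n$, and $-C\le y_s^n\le V(X_s)+C$. Stop them when $X$ leaves a ball.

We use the monotone stability theorem [5, Lemma 3], [19]. It applies to a uniformly bounded monotone sequence of solutions whose generators have uniform quadratic growth and converge locally uniformly. It states that the sequence converges to a solution of the limiting equation. Letting the radius grow, we obtain a continuous solution $(y,Z)$ of (3.2) for $(q,H)$, with $y_t=\varphi(X_t)$.

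Let $U$ be admissible with finite cost on $[0,t]$. Since $q_n\le q$ and $H_n\le H$, the process $\exp(y_s^n+\int_0^sc)$ is a local $\mathbb P^U$-submartingale. It is dominated by a multiple of $\exp(\int_0^tc)$. Hence $y_0^n\le\mathcal T_t^\infty\varphi(x)$.

For $U=\hat u(Z)$, the process $\mathscr E(U)_s\exp(y_s+\int_0^sc)$ is a nonnegative local martingale. So for all stopping times $\tau\le t$,
$$\mathbb E\Big[\mathscr E(U)_\tau\exp\Big(y_\tau+\int_0^\tau c\Big)\Big]\le e^{y_0}.$$
Take a localizing sequence $\tau_k$. Jensen's inequality and Assumption 2.2 bound $\mathbb E[\mathscr E(U)_{\tau_k}\int_0^{\tau_k}|U_s|^2ds]$ uniformly in $k$. The densities $\mathscr E(U)_{\tau_k}$ thus have bounded entropy and are uniformly integrable, so $U$ is admissible. Taking $\tau=t$ gives $\mathcal T_t^\infty\varphi(x)\le y_0$. □

By Lemma 3.1 and (4.6), any two regular functions between $-K$ and $V+K$ satisfy

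$$|\mathcal T_t^n\varphi(x)-\mathcal T_t^n\varphi'(x)|\le C_{K,R,t}\,\|(\varphi-\varphi')(X_t^x)\|_{L^{\rho'}},\qquad x\in\mathcal B_R . \tag{4.18}$$

By Lemma 4.6, this also holds for $n=\infty$ and continuous $\varphi,\varphi'$.

We can now prove the main result of this section.

**Theorem 4.1.** *Let Assumptions 2.1, 2.2 and 4.1 hold.*

*(i) Equation (2.4) has a unique solution $(\Psi_*,\lambda_*)\in\mathscr C\times\mathbb R$ with $\Psi_*(0)=1$. For every $x$ we have $\Lambda_*^x=\lambda_*$, and an optimal control exists.*

*(ii) For every $\Phi_0\in\mathscr C$ there is $c_0>0$ such that, for every $\delta>0$,*
$$\big\|\log\overline\Phi(t,\cdot)-\log(c_0\Psi_*)\big\|_{e^{\delta V}}\xrightarrow[t\to\infty]{}0 .$$

*(iii) In the strongly convex case, $\psi=\log\Psi_*$ is tempered, and the continuous feedback $v_*=\hat u(\sigma^*\nabla\psi)$ is optimal. If moreover $\Phi_0\in\mathscr C$ and $\log\Phi_0$ is tempered, then for every $\delta>0$ there are $C,\vartheta>0$ such that*
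$$\big\|\log\overline\Phi(t,\cdot)-\log(c_0\Psi_*)\big\|_{e^{\delta V}}+\big\|\nabla\log\overline\Phi(t,\cdot)-\nabla\psi\big\|_{e^{\delta V}}\le Ce^{-\vartheta t}.$$

*Proof.* It suffices to treat small $\delta$. By homogeneity we may assume that $\varphi=\log\Phi_0\ge1$. Put $\varphi_t=\mathcal T_t^\infty\varphi$.

*Step 1: tempered data.* Let $\varphi$ be tempered, and put $\varphi^n=n\tanh(\varphi/n)$. Since $\varphi\le\kappa V+C$ with $\kappa<1$, Lemma 4.3 applies with one $K_0$ for all $n$.

Apply Lemma 4.5 to the orbit $\varphi_t^n=\mathcal T_t^n\varphi^n$ and its shift by $s$. This gives constants $l_n(s)$ with
$$\|\varphi_{t+s}^n-\varphi_t^n-l_n(s)\|_{\mathcal V}\le\varpi(t)\qquad\forall s,t\ge0 .$$
The function $l_n$ is additive. Taking $t=0$ shows that it is bounded on $[0,1]$, uniformly in $n$. So $l_n(s)=\lambda_ns$ with $(\lambda_n)$ bounded. Passing to a subsequence and using Lemma 4.6, we find $\lambda_*$ such that

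$$\|\varphi_{t+s}-\varphi_t-\lambda_*s\|_{\mathcal V}\le\varpi(t)\qquad\forall s,t\ge0. \tag{4.19}$$

Hence $\varphi_t-\lambda_*t$ converges at rate $\varpi$. Lemma 4.5, applied to two initial conditions, shows that $\lambda_*$ does not depend on $\varphi$ and that the limits differ by constants. Let $\psi$ be the limit normalized by $\psi(0)=0$.

By Lemma 4.3, the functions $\varphi_t-\lambda_*t$ and $\psi$ are locally Lipschitz and lie between $-C$ and $V+C$. The assumptions also hold with $(1-\epsilon_0)V$, and $\psi$ can be obtained from constant initial data. Therefore $\psi\le(1-\epsilon_0)V+C$, and $\Psi_*=e^\psi\in\mathscr C$.

Since $\varphi_t^n\uparrow\varphi_t$, Lemma 4.6 gives $\mathcal T_s^\infty\varphi_t=\varphi_{t+s}$. Letting $t\to\infty$ and using (4.18), we obtain $\mathcal T_s^\infty\psi=\psi+\lambda_*s$.

*Step 2: continuous data.* Let $\varphi\le\bar\varphi=\kappa V+C$ with $0<\kappa<1$, and take regular $\varphi^k\ge0$ with $\varphi^k\uparrow\varphi$. Each $\varphi^k$ lies between $0$ and $j\tanh((\bar\varphi+1)/j)$ for some $j$. Lemmas 4.3 and 4.5 apply to these two bounds uniformly in $j$. By comparison, all the orbits $\mathcal T_t^n\varphi^k$ stay in one set $\mathcal G_K$.

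For $n\ge k$, put $w_t=\mathcal T_t^n\varphi^n-\mathcal T_t^n\varphi^k$. By (4.12), $|w_T|\le C\mathcal V^{1/2}$. On a ball, (4.18) gives
$$|w_T(x)|\le C_R\|(\varphi-\varphi^k)(X_T^x)\|_{L^{\rho'}} .$$
By tightness, (2.2) and Dini's theorem, the right side tends to zero uniformly on the ball as $k\to\infty$. Thus $\|w_T\|_{\mathcal V}\to0$, uniformly in $n\ge k$. Using (4.13) and letting $n\to\infty$, we get

$$\sup_{t\ge T+T^2}\|\mathcal T_t^\infty\varphi-\mathcal T_t^\infty\varphi^k\|_{\mathcal V}\xrightarrow[k\to\infty]{}0 .$$

Together with Step 1, this proves (ii). Uniqueness in (i) follows by applying (ii) to any other solution.

*Step 3: optimality.* Clearly $\Lambda_*^x\ge\lim t^{-1}\log\mathcal S_t1(x)=\lambda_*$. By Lemma 4.6,

$$d\psi(X_s)=\big(\lambda_*-q(X_s)-H(Z_s)\big)ds+Z_s\cdot dW_s \tag{4.20}$$

on every finite interval. The process $Z$ is determined by the martingale part, so it is defined on $[0,\infty)$. The admissible control $U=\hat u(Z)$ satisfies
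$$\mathbb E^U\big[e^{\int_0^tc}\big]\le e^{\lambda_*t}\,\Psi_*(x)/\inf\Psi_* .$$
This completes the proof of (i).

*Step 4: the strongly convex case.* Return to Step 1, and let
$$\xi^n=\int_0^tq_n(X_s)\,ds+\varphi^n(X_t).$$
Both $\xi^n$ and $\nabla_x\xi^n$ converge in every $L^k$, uniformly for $x$ in bounded sets.

Inequality (4.2) is affine in $q_n$, so (4.6) also holds for convex combinations of the $\xi^n$. By Lemma 3.1, the twisted densities of $\xi^n$ are Cauchy in $L^1$, hence in some $L^{\rho_1}$ with $\rho_1>1$, uniformly on bounded sets. By (3.3), $\nabla\varphi_t^n$ converges uniformly on bounded sets. So $\varphi_t\in C^1$.

Lemmas 4.3 and 4.5 now give $\|\nabla\varphi_t\|_{\mathcal V}\le K$ and $\|\nabla\varphi_{t+s}-\nabla\varphi_t\|_{\mathcal V}\le Ce^{-\vartheta t}$. With (4.19), this proves the stated rate. Since $\delta$ is arbitrary, $\psi$ is tempered.

Finally, $X-\sigma W$ has finite variation on compact subintervals of $(0,\infty)$, and $\psi\in C^1$. The quadratic covariation of $\psi(X)$ with $W$ therefore has density $\sigma^*\nabla\psi(X)$. Comparing with (4.20) gives $Z=\sigma^*\nabla\psi(X)$. The control of Step 3 is thus $v_*(X)$. □

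## 5. The multiplicative RVI algorithm

The RVI algorithm of [3] avoids the unknown $\lambda_*$ by using the current value at the origin:

$$\partial_t\Phi=\min_{u\in\mathbb U}\big[\mathcal L^u\Phi+c(\cdot,u)\Phi\big]-\Phi(t,0)\,\Phi,\qquad\Phi(0,\cdot)=\Phi_0. \tag{5.1}$$

We interpret this equation as $\Phi(t,\cdot)=\exp\big(-\int_0^t\Phi(s,0)\,ds\big)\,\mathcal S_t\Phi_0$.

**Theorem 5.1.** *Let Assumptions 2.1, 2.2 and 4.1 hold, and let $\Phi_0\in\mathscr C$. Then (5.1) has a unique solution, and for every $\delta>0$,*
$$\big\|\log\Phi(t,\cdot)-\log(\lambda_*\Psi_*)\big\|_{e^{\delta V}}\xrightarrow[t\to\infty]{}0 .$$
*In particular, $\Phi(t,0)$ converges to the optimal value.*

*In the strongly convex case, if $\log\Phi_0$ is tempered, the convergence is exponentially fast. The feedbacks $\hat u(\sigma^*\nabla\log\Phi(t,\cdot))$ then converge to $v_*$ exponentially fast in the same norm.*

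*Proof.* We use the reduction to VI from [3, 13]. The function $\varrho(t)=\exp\int_0^t\Phi(s,0)\,ds$ must satisfy $\dot\varrho=\mathcal S_t\Phi_0(0)$. The unique solution is therefore

$$\Phi(t,x)=\frac{\overline\Phi(t,x)}{e^{-\lambda_*t}+\int_0^te^{-\lambda_*(t-s)}\,\overline\Phi(s,0)\,ds}.$$

Since $c\ge1$, we have $\lambda_*\ge1$. The denominator tends to $c_0/\lambda_*$, exponentially fast if $\overline\Phi(t,0)$ converges exponentially fast. The claims follow from Theorem 4.1 and, in the strongly convex case, the Lipschitz continuity of $\hat u$. □

## 6. The Navier–Stokes equations and their breakdown point

Let $\mathbb H$ be the space of mean-zero square-integrable functions on $\mathbb R^2/2\pi\mathbb Z^2$. Let $(e_k)_{k\in\mathbb Z^2\setminus\{0\}}$ be its real orthonormal Fourier basis, and put $|x|_s^2=\sum_k|k|^{2s}x_k^2$. With $\mathsf v(x)$ the velocity field of vorticity $x$, and any viscosity $\nu>0$, the controlled equation is

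$$dX=\big(\nu\Delta X-\mathsf v(X)\cdot\nabla X\big)dt+\sum_{k\in\mathcal Z}\sigma_ke_k\,\big(U^k\,dt+dW^{U,k}\big),\qquad\sigma_k\ne0. \tag{6.1}$$

As in [11, 23], the set $\mathcal Z$ is finite and symmetric, generates $\mathbb Z^2$, and contains two nonparallel vectors of different lengths. Four modes suffice.

We allow both bounded and unbounded actuators. Split $\mathcal Z$ into disjoint sets $\mathcal Z_0$ and $\mathcal Z_1$, either of which may be empty. Let $\mathbb U=\mathbb U_0\times\mathbb R^{\mathcal Z_1}$, with $\mathbb U_0\subset\mathbb R^{\mathcal Z_0}$ compact and nonempty. The cost is

$$c(x,u)=1+\gamma|x|^2+\ell_0(u|_{\mathcal Z_0})+\tfrac12\sum_{k\in\mathcal Z_1}r_ku_k^2 ,$$

where $\ell_0\ge0$ is continuous and $r_k>1$. The enstrophy $|x|^2$ is proportional to the rate of energy dissipation, and $\gamma$ is the risk parameter.

Let $\mathsf M$ be the diagonal matrix with $\mathsf M_k=1$ on $\mathcal Z_0$ and $\mathsf M_k=1-1/r_k$ on $\mathcal Z_1$. Define

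$$\mu=\max_{k\in\mathcal Z}\frac{\mathsf M_k\sigma_k^2}{|k|^4},\qquad\gamma_c=\frac{\nu^2}{2\mu}.$$

**Lemma 6.1.** *For every $\epsilon>0$, Assumption 2.1 holds with*
$$V=\frac\nu{2\mu}\big(|x|_{-1}^2+\epsilon|x|^2\big)$$
*and with $\mathcal D$ a multiple of $|x|_1^2$.*

*Proof.* Part (i) is classical. The nonlinearity conserves energy and enstrophy, so

$$\mathcal LV=-2\gamma_c\big(|x|^2+\epsilon|x|_1^2\big)+\text{const}. \tag{6.2}$$

This gives (ii). Part (iii) is in [11, Lemma 4.10].

By parabolic smoothing, for each $s>0$ the laws of $(X_s^x,J_s^x\zeta)$, with $x\in\mathcal B_R$ and $|\zeta|\le1$, are tight in $\mathbb H^2$; see [11, Section 4]. Full support follows from approximate controllability in any positive time through the modes in $\mathcal Z$ [1, 10]. This gives (iv).

For (v), we use the fact that $X_s^z$ is Malliavin differentiable and that its derivative $\mathcal A_z\colon L^2([0,s];\mathbb R^{\mathcal Z})\to\mathbb H$ has dense range almost surely [21, Section 3]. The operators $\mathcal A_z$ and $J_s^z$ depend continuously on $z$ and have locally bounded moments of all orders.

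If (v) fails for some $t$, there are $f_j\in C_b^1$, $x_j\in\mathcal B_R$ and unit vectors $\zeta_j$ such that
$$\|\nabla f_j\|_\infty\le1,\qquad\|f_j\|_\infty\to0,\qquad\langle\nabla P_tf_j(x_j),\zeta_j\rangle\ge\eta .$$

Put $s=t/2$, and suppose $z_j\to z$ and $\zeta_j'\to\zeta'$ in $\mathbb H$. Let $G$ be a weak limit point of $\nabla f_j(X_s^{z_j})$ in $L^2(\Omega;\mathbb H)$. The variables $f_j(X_s^{z_j})$ tend to zero, while along a subsequence their Malliavin derivatives converge weakly to $\mathcal A_z^*G$. The Malliavin derivative has a weakly closed graph, so $\mathcal A_z^*G=0$. Hence $G=0$, and

$$\langle\nabla P_sf_j(z_j),\zeta_j'\rangle=\mathbb E\langle\nabla f_j(X_s^{z_j}),J_s^{z_j}\zeta_j'\rangle\to0 .$$

Thus $\langle\nabla P_sf_j(z),\zeta\rangle\to0$ uniformly on compact subsets of $\mathbb H^2$. Now
$$\langle\nabla P_tf_j(x_j),\zeta_j\rangle=\mathbb E\langle\nabla P_sf_j(X_s^{x_j}),J_s^{x_j}\zeta_j\rangle .$$
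The integrand is bounded in $L^2$ and tends to zero in probability by tightness. This is a contradiction. □

**Theorem 6.1.** *Consider (6.1) with the action space and cost above.*

*(a) If $0<\gamma<\gamma_c$, then Assumptions 2.1, 2.2 and 4.1 hold for small $\epsilon$. Hence Theorems 4.1 and 5.1 apply.*

*(b) Suppose that the four modes with $|k|=1$ belong to $\mathcal Z$ and satisfy $\mathsf M_k\sigma_k^2=\mu$. If $\gamma>\gamma_c$, there is a finite $t$ such that $\mathcal S_t1(x)=\infty$ for every $x$. In particular, every admissible control has infinite IHRS cost.*

*Proof.* (a) Only (4.1) remains to be checked. The vector $g=\sigma^*\nabla V$ has entries $g_k=\frac\nu\mu\sigma_k(|k|^{-2}+\epsilon)x_k$. Hence
$$\tfrac12\,\mathsf Mg\cdot g\le(\gamma_c+C\epsilon)|x|^2 .$$
For $u\in\mathbb U(p)$ we have $u_k=-p_k/r_k$ on $\mathcal Z_1$, and the other components are bounded. Therefore

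$$\begin{aligned}(u+p)\cdot g+\ell(u)-\tfrac12|p|^2&\le\mathsf Mp\cdot g-\tfrac12\mathsf Mp\cdot p+C(1+|g|)\\&\le\frac{\mathsf Mg\cdot g}{2(1-\epsilon)}-\frac\epsilon2\,\mathsf Mp\cdot p+C(1+|g|).\end{aligned}$$

By (6.2), the left side of (4.1) is at most
$$(\gamma-\gamma_c+C\epsilon)|x|^2-2\gamma_c\epsilon|x|_1^2-\tfrac\epsilon2\,\mathsf Mp\cdot p+C(1+|x|).$$
This gives (4.1) for small $\epsilon$.

(b) As in Marchioro's stability theorem [20], we combine the two quadratic invariants so as to isolate the lowest modes. Let $\Pi$ be the projection onto the modes with $|k|=1$, and put $G(x)=2|x|_{-1}^2-|x|^2$. Then

$$G\le|\Pi x|^2,\qquad\mathcal LG=-2\nu\sum_k(2-|k|^2)x_k^2+\text{const}\ \ge\ -2\nu|\Pi x|^2-C. \tag{6.3}$$

Choose $a\in(0,1)$ with $a\gamma>\gamma_c$, and consider
$$\dot\kappa=\gamma-2\nu\kappa+2a\mu\kappa^2,\qquad\kappa(0)=0 .$$
The right side has no real zero. So $\kappa$ increases and has a simple pole at some $t_*<\infty$.

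For large $C$, the function $\hat H(p)=\frac a2\mathsf Mp\cdot p-C$ lies below $H$. Let $\phi_t^n$ be the orbit of $0$ under the semigroup of Section 3 for $(\hat H,q_n)$, and let $\phi_t=\lim_n\phi_t^n$. The submartingale argument in Lemma 4.6 does not use Assumption 4.1. It gives $\phi_t\le\log\mathcal S_t1$.

Fix $t<t_*$ and write $\kappa_s=\kappa(t-s)$. Define
$$\beta_s^k=2a\,\mathsf M_k\sigma_k\kappa_s\,\langle X_s,e_k\rangle\quad\text{for }|k|=1,$$
and $\beta^k=0$ otherwise. This is a linear feedback in four modes. By the enstrophy balance, $\mathscr E(\beta)$ is a martingale and $X$ has finite moments under $d\mathbb P^\beta=\mathscr E(\beta)_t\,d\mathbb P$.

Young's inequality gives $\hat H(p)\ge\beta_s\cdot p-2a\mu\kappa_s^2|\Pi X_s|^2-C$. Using (3.2) under $\mathbb P^\beta$ and letting $n\to\infty$, we obtain

$$\phi_t(x)\ge\mathbb E^\beta\int_0^t\big(\gamma-2a\mu\kappa_s^2\big)|\Pi X_s|^2\,ds-Ct .$$

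By (6.3), the drift of $\kappa_sG(X_s)$ under $\mathbb P^\beta$ is at least

$$\big(-\dot\kappa(t-s)-2\nu\kappa_s+4a\mu\kappa_s^2\big)|\Pi X_s|^2-C\kappa_s=-\big(\gamma-2a\mu\kappa_s^2\big)|\Pi X_s|^2-C\kappa_s .$$

Since $\kappa_s$ vanishes at $s=t$, it follows that

$$\phi_t(x)\ge\kappa(t)\,G(x)-C\int_0^t\big(1+\kappa(s)\big)ds .$$

The integral grows only logarithmically as $t\uparrow t_*$. So $\phi_t(x)\to\infty$ on the nonempty open set $\{G>0\}$.

Finally, $\hat H\ge-C$ gives $\phi_t\ge-Ct$ and $\phi_{t+1}\ge P_1\phi_t-C$. By full support and Fatou's lemma, $\phi_{t+1}(x)\to\infty$ for every $x$. Since $\mathcal S_t1$ is nondecreasing in $t$, we conclude that $\mathcal S_{t_*+1}1\equiv\infty$. □

**Example 6.1.** Force the eight modes with $0<|k|^2\le2$ with a common amplitude $\sigma_0$. For every compact action space, the breakdown point is exactly $\nu^2/(2\sigma_0^2)$. Bounded actuators cannot move it, however large they are.

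Now control only the four modes with $|k|=1$, without constraints and with $r_k=2$. The breakdown point becomes $\nu^2/\sigma_0^2$. For $\gamma$ strictly between these two values, the zero control has infinite cost, so no blanket hypothesis holds. Nevertheless, RVI started from $\Phi_0=1$ converges exponentially fast and produces an optimal feedback in the limit.

## 7. Conclusion and Future Directions

For dissipative hypoelliptic systems controlled through the noisy directions, one inequality on the data gives well-posedness of the IHRS problem and convergence of VI and RVI on the class $\mathscr C$. This holds for quadratically growing costs, in finite or infinite dimensions. For the Navier–Stokes equations forced as in Theorem 6.1(b), the inequality holds all the way to the breakdown point.

We have not treated the critical value $\gamma=\gamma_c$. For other forcings we have shown only that the breakdown point is at least $\gamma_c$. It would be interesting to know whether instability of the laminar flow can make it strictly larger. Other open cases are controls acting outside the range of the noise, and uncontrolled dynamics that are not dissipative.
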